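\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Number of Voronoi Sets Needed by CVOD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Centroidal Voronoi Orthogonal Decomposition (\textsf{CVOD}) approximates the columns of a matrix by $k$ subspaces of dimension $d$. Emelianenko and Oldaker \cite{EO} bounded its energy in terms of the singular values, but their bound is never smaller than the error of the best single subspace of dimension $d$. We ask how many Voronoi sets are needed to lower that error by a prescribed amount for every matrix with given singular values. We determine this number up to an absolute constant factor, for every spectrum, every $d$ and every target. The answer comes from a water-filling with two levels, in which the mass cut from the trailing part of the spectrum is added to the leading part. The upper bound uses a random subspace whose squared distance from any vector has exactly the law of the optimal value of a ridge regression with a random penalty. We also show that affine centroids have the same worst case as linear ones.
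\end{abstract}

\section{Introduction}

A common way to improve on the singular value decomposition (SVD) is to split the data into clusters and give each cluster its own basis. \textsf{CVOD} \cite{DG} does this with linear subspaces, and Vector Quantized Principal Component Analysis (\textsf{VQPCA}) \cite{KL} does it with affine ones. In \cite{EOa}, both were used to divide the column subset selection problem (CSSP) into smaller problems. The later analysis in \cite{EO} bounds the CSSP error by the \textsf{CVOD} energy, and then bounds the energy by the singular values of the data matrix. The second step does not certify any benefit from partitioning, because one global basis of the same dimension already satisfies the bound.

Our objective is to find out how much benefit the singular values can certify. Theorem \ref{main} gives an explicit formula for the number of Voronoi sets that guarantees a given energy. This number is often exponential in $d$, and the formula is accurate to an absolute constant factor in the number itself. It shows that classical reverse water-filling, applied to the trailing singular values, can overestimate even the logarithm of the number by an unbounded factor. It also shows that a large gap after the $d$-th singular value makes the worst case harder.

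Section 2 states the problem and reviews related work. Section 3 introduces the formula and a random initialization of \textsf{CVOD} that attains it. The matching upper and lower bounds are proved in Section 4, and Section 5 concludes.

\section{The Worst-Case Energy Problem}

Let $A\in\R^{m\times n}$ have rank $\rho$ and singular values $\sigma_1\ge\dots\ge\sigma_\rho>0$. Put $\lambda_j=\sigma_j^2$ and fix $1\le d<\rho$. A \emph{centroid} is a linear subspace of dimension at most $d$. The \textsf{CVOD} energy of a finite family $\mathcal L$ of centroids is
$$\G(A,\mathcal L)=\sum_{x\in\Omega_A}\min_{L\in\mathcal L}\dist(x,L)^2,$$
where $\Omega_A$ lists the columns of $A$ with multiplicity. Let $\G_k^*(A)$ be its minimum over families of $k$ centroids. If $A_d$ is the truncated SVD of rank $d$, then
$$\G_1^*(A)=T:=\|A-A_d\|_F^2=\sum_{j>d}\lambda_j.$$
Let $W_k$ be the supremum of $\G_k^*$ over all matrices, of any size, whose nonzero singular values are $\sigma_1,\dots,\sigma_\rho$. This is the best bound on the optimal energy that the singular values can provide. For $0<\Delta<T$ we wish to find
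$$k^*(\Delta)=\min\{k: W_k\le T-\Delta\}.$$

The closest earlier result is due to Dai, Liu and Rider \cite{DLR}. They treat quantization by $k$ subspaces for a uniformly distributed source, which corresponds to equal singular values, and their bounds match in order as $k\to\infty$. For quantization by points, reverse water-filling gives the Gaussian rate-distortion function \cite{CT} and the leading term of the metric entropy of most ellipsoids \cite{DPP}. Uniform approximation by several subspaces is measured by the nonlinear widths of Temlyakov \cite{Te}. In that setting, Bonito et al.\ \cite[Theorem 2.1]{Bo} show that $e^{O(r-d)}$ affine spaces of dimension $d$ match a polynomial bound on the $r$-th Kolmogorov width, up to a constant factor in the error. Rates for data on manifolds appear in \cite{CPR}. We know of no published result that gives even the leading term of $\log k^*$ for general spectra and general $d$.

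\section{CVOD with Random Initial Centroids}

This section defines the quantities in our formula and then uses them to build the initial centroids.

\medskip
\noindent\textbf{Notation:} We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c>0$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Logarithms are natural, $a_+=\max(a,0)$, and $\preceq$ is the positive semidefinite order. We use the left singular vectors of $A$ as coordinates, so that the columns lie in $\R^\rho$ and $AA^T=\diag(\lambda_j)$.

\subsection{Two-Level Water-Filling}

For $0<\Delta<T$, define the levels $0<\theta<\lambda_{d+1}$ and $\eta>\lambda_d$ by
$$\sum_{j>d}(\lambda_j-\theta)_+=\Delta=\sum_{j\le d}(\eta-\lambda_j)_+.$$
Thus the trailing eigenvalues are cut down to $\theta$, and the mass removed fills the leading eigenvalues up to $\eta$. Set
$$\N=\prod_{j\le d}\min\Big(1,\frac{\lambda_j}{\eta}\Big)^{1/2}\ \prod_{j>d}\max\Big(1,\frac{\lambda_j}{\theta}\Big)^{1/2},$$
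$$\nu=\sum_{j>d}\Big(1-\frac{\theta}{\lambda_j}\Big)_+,\qquad
\ell=\log\Big(1+\sqrt{\frac{\eta-\theta}{\Delta}}\Big),\qquad \K=\N\nu\ell.$$
We will prove that $k^*(\Delta)\asymp1+\K$. The factor $\N$ is the product of the singular values before the transfer divided by their product after it.

The proofs use the abbreviations
$$\beta=\frac1\theta-\frac1\eta,\quad \kappa=\beta\theta=1-\frac\theta\eta,\quad \tau=\log\frac\eta\theta,\quad v=\frac{\Delta}{\eta-\theta},\quad z=\beta\Delta,\quad \delta=\frac12\min\Big(\Delta,\frac1\beta\Big).$$
All of these are functions of $\Delta$. We also put $\Delta^-=\Delta-\delta$. A decoration on $\Delta$ carries over to the other symbols. For example, $\K^-$, $\delta_i$ and $\nu_*$ are the values at $\Delta^-$, $\Delta_i$ and $\Delta_*$.

\subsection{Random Centroids}

Let $S$ be a positive definite matrix of order $p+q$, where $p,q\ge1$. Draw a $p$-dimensional subspace $H$ whose density with respect to the uniform distribution is proportional to $\det(U^TSU)^{-1/2}$, where the columns of $U$ are an orthonormal basis of $H$. We denote the random subspace $S^{1/2}H$ by $L_p(S)$.

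Given $\Delta$, let $\J=\{j:\theta<\lambda_j<\eta\}$. It contains $p\ge1$ indices $j\le d$ and $q\ge1$ indices $j>d$. For $j\in\J$ put
$$w_j=\frac{\eta-\lambda_j}{\eta-\theta},\qquad M_j=\frac{w_j\theta}{\lambda_j}.$$
The definitions give
\begin{equation}\label{wsum}
\sum_{j\in\J,\,j\le d}w_j=\sum_{j\in\J,\,j>d}(1-w_j)=v,\qquad \sum_{j\in\J}w_j=q,
\end{equation}
\begin{equation}\label{Mid}
1-M_j=\frac{(1-w_j)\eta}{\lambda_j},\qquad \kappa(1-M_j)=1-\frac{\theta}{\lambda_j}.
\end{equation}
Take $S=\diag\big((1-w_j)/w_j\big)_{j\in\J}$. A \emph{centroid of level $\Delta$} is the direct sum of $L_p(S)\subset\R^{\J}$ and the coordinate axes with $j\le d$, $j\notin\J$. It has dimension $d$. Finally, define
$$\psi(t)=\frac12\sum_{j\in\J}\log(1-w_j+w_je^t)-\frac{qt}{2},\qquad
\alpha=\frac{\int_{-\infty}^{-\tau}e^{-\psi(t)}\,dt}{\int_{-\infty}^{\infty}e^{-\psi(t)}\,dt}.$$

The routine below draws centroids of several levels, all independently. Lemma \ref{levels} and the proof of Theorem \ref{upper} show that it is well defined.

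\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm:} \textsf{SeedCentroids}

\textbf{Data:} The matrix $AA^T$, a dimension $d$, and a target $0<\Delta<T$.

\textbf{Result:} A family $\mathcal L$ of $d$-dimensional centroids.
\begin{enumerate}
\item Let $\mathcal L$ consist of the span of the top $d$ left singular vectors. Let $\Delta_*$ be the point at which $z=1$.
\item If $\Delta\le\Delta_*/2$, add $\lceil 2\Delta/(\alpha_*\Delta_*)\rceil$ centroids of level $\Delta_*$.
\item Otherwise, choose $\Delta_0\ge\Delta_*$ with $\Delta_0^-=\Delta$, and set $\Delta_{i+1}=\Delta_i^-$. For each $i$ with $\Delta_i\ge\Delta_*$, add $\lceil3/\alpha_i\rceil$ centroids of level $\Delta_i$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Analysis}

For comparison, we first recall the energy bound of Emelianenko and Oldaker in the case of equal centroid dimensions.

\begin{theorem}[{\cite[Theorem 4]{EO}}]\label{old}
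If $r=kd<\rho$, the energy of \textsf{CVOD} at termination is at most
$$\|A-A_r\|_F^2+\Big(1-\frac1k\Big)\|A_r\|_F^2.$$
\end{theorem}

Since $\|A_r\|_F^2\le k\|A_d\|_F^2$, this bound is at least $T$, and so it gives no information on $k^*(\Delta)$. After some preliminaries, we bound $k^*$ from above by analyzing \textsf{SeedCentroids}. We then bound it from below by constructing a hard data set.

\subsection{Preliminaries}

Our first result identifies the law of the distance from a point to $L_p(S)$. Approximate statements of this kind are known. Derezi\'nski et al.\ \cite{DLLM} approximate the expected residual projection of a sketch by a ridge expression. For rescaled Gaussian codewords, Harbuzova, Ordentlich and Polyanskiy \cite{HOP} show that a ridge-type distortion is reached with a probability whose exponential order does not depend on the vector. The identity below is exact and holds in every dimension. Its first step is the simplest linear Blaschke--Petkantschin formula \cite{SW}.

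\begin{theorem}\label{law}
Let $u>0$ have density proportional to $u^{q/2-1}\det(S+uI)^{-1/2}$. For every $x\in\R^{p+q}$, the variable $\dist(x,L_p(S))^2$ has the same law as
$$u\,x^T(S+uI)^{-1}x=\min_y\big(\|x-S^{1/2}y\|_2^2+u\|y\|_2^2\big).$$
\end{theorem}

\begin{proof}
Write $L=L_p(S)$. The Jacobian of $S^{1/2}:H\to L$ is $\det(U^TSU)^{1/2}$, which cancels the density of $H$. For uniform $H$, polar coordinates show that the average of Lebesgue measure on $H$ is a multiple of $\|y\|_2^{-q}\,dy$. Hence, for every measurable $\phi\ge0$,
$$\E\int_L\phi=c_1\int_{\R^{p+q}}\phi(S^{1/2}y)\|y\|_2^{-q}\,dy=c_2\int_{\R^{p+q}}\phi(y)\,(y^TS^{-1}y)^{-q/2}\,dy,$$
where the constants depend only on $S$, $p$ and $q$.

Take $\phi(y)=e^{-s\|x-y\|_2^2/2}$ with $s>0$. The left side equals $(2\pi/s)^{p/2}\,\E e^{-s\dist(x,L)^2/2}$. On the right side, insert
$$(y^TS^{-1}y)^{-q/2}=\frac{(s/2)^{q/2}}{\Gamma(q/2)}\int_0^\infty u^{q/2-1}e^{-su\,y^TS^{-1}y/2}\,du.$$
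The integral over $y$ is then Gaussian and equals
$$(2\pi/s)^{(p+q)/2}\det(I+uS^{-1})^{-1/2}\,e^{-su\,x^T(S+uI)^{-1}x/2}.$$
The powers of $s$ cancel, leaving
$$\E e^{-s\dist(x,L)^2/2}=c_3\int_0^\infty u^{q/2-1}\det(S+uI)^{-1/2}\,e^{-su\,x^T(S+uI)^{-1}x/2}\,du$$
with $c_3$ independent of $s$ and $x$. Setting $x=0$ shows that $c_3$ normalizes the density of $u$. The two variables therefore have the same Laplace transform.
\end{proof}

The next lemma describes how the water-filling changes with $\Delta$.

\begin{lemma}\label{levels}
\begin{enumerate}
\item[(a)] The functions $\beta$, $v$ and $\nu\ell$ are nondecreasing, $\ell$ is nonincreasing, and $z$ increases strictly and continuously from $0$ to $\infty$. Also, $\log\N=\frac12\int_0^\Delta\beta$ and $\Delta/\lambda_{d+1}\le\nu\le\Delta/\theta$.
\item[(b)] We have $\delta^-\le4\delta$ and $\K^-\ge\K/11$. If $z\ge1$, then $\K^-\le e^{-1/16}\K$.
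\item[(c)] If $z\ge1$, then $\kappa\nu\ge1/4$ and $\ell\le\tau$.
\item[(d)] If $z\le1$, then $\N\le e^{1/2}$, $\lambda_{d+1}\le3\theta$, $\ell\ge\tau/2$ and $\K\le4(1+z\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The levels are continuous and piecewise linear, with $\theta'=-1/q$ and $\eta'=1/p$, and $\theta\to0$ as $\Delta\to T$. This gives the claims about $\beta$ and $z$. It also gives $(\log\N)'=\beta/2$, and $\N\to1$ as $\Delta\to0$.

Since $p$ and $q$ are nondecreasing, $\eta-\theta$ is positive, increasing and concave. Hence $v$ is nondecreasing and $\ell=\log(1+v^{-1/2})$ is nonincreasing. The derivative $\nu'$ is the mean of $1/\lambda_j$ over $j\in\J$, $j>d$. It is nondecreasing and lies in $[1/\lambda_{d+1},1/\theta]$. This proves the bounds on $\nu$ and shows that $\nu/\Delta$ is nondecreasing. The expression $\Delta\log(1+\sqrt{a/\Delta})$ increases in both $\Delta$ and $a$, so $\Delta\ell$ is increasing. Thus $\nu\ell=(\nu/\Delta)(\Delta\ell)$ is nondecreasing.

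(b) If $\eta\le2\theta$, then $\theta^-<\lambda_{d+1}<2\theta$. If $\eta>2\theta$, then $\delta\le\theta/(2\kappa)\le\theta$, so $\theta^-\le\theta+\delta\le2\theta$. Since $\Delta^-\ge\Delta/2$, concavity gives $\eta^--\theta^-\ge(\eta-\theta)/2$. Therefore
$$\beta^-=\frac{\eta^--\theta^-}{\eta^-\theta^-}\ge\frac\beta4,$$
and $\delta^-\le4\delta$ follows. By (a),
$$\beta\delta/8\le\log(\N/\N^-)\le\beta\delta/2\le1/4.$$
If $z\ge1$, then $\beta\delta=1/2$, and monotonicity of $\nu\ell$ gives $\K^-\le e^{-1/16}\K$.

If $\lambda_{d+1}\le4\theta$, then $\nu^-\ge\Delta/(8\theta)\ge\nu/8$. Otherwise $\nu^-\ge1-\theta^-/\lambda_{d+1}\ge1/2$ and $\delta\le\theta$, so $\nu\le\nu^-+\delta/\theta\le3\nu^-$. As $\ell^-\ge\ell$, we obtain $\K^-\ge\K/(8e^{1/4})\ge\K/11$.

(c) We will use
\begin{equation}\label{sinh}
4v\sinh^2(\tau/2)=z,\qquad e^{a/2}\le1+2\sinh(a/2)\le e^a\quad(a\ge0).
\end{equation}
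These give $\ell=\log\big(1+2z^{-1/2}\sinh(\tau/2)\big)\le\tau$. If $\lambda_{d+1}\le2\theta$, then $\kappa\nu\ge\kappa\Delta/(2\theta)=z/2$. Otherwise both $\kappa$ and $\nu$ are at least $1/2$.

(d) By (a), $\log\N\le z/2$. If $\eta\le2\theta$, then $\lambda_{d+1}\le2\theta$. Otherwise $\Delta\le1/\beta\le2\theta$, and so $\lambda_{d+1}\le\theta+\Delta\le3\theta$. From \eqref{sinh},
$$\tau/2\le\ell\le\tau+\tfrac12\log(1/z),\qquad \ell\le2z^{-1/2}\sinh(\tau/2)=z^{-1/2}\kappa e^{\tau/2}.$$
Now use $\nu\le\Delta/\theta=z/\kappa$. For $\tau\le1$ we get $\nu\ell\le e^{1/2}$. For $\tau>1$ we have $\kappa>1/2$, so $\nu\ell\le2z\tau+z\log(1/z)\le2z\tau+1$. Multiplying by $\N\le e^{1/2}$ finishes the proof.
\end{proof}

We can now estimate the probability $\alpha$.

\begin{lemma}\label{prob}
We have $\sum_{j\in\J}w_j(1-w_j)\le2v$ and $0\le\psi(t)\le4v\sinh^2(t/2)$. If $z\ge1$, then $1/\alpha\lesssim\K$.
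\end{lemma}

\begin{proof}
Let $w_j(t)=w_je^t/(1-w_j+w_je^t)$. Then
$$2\psi'(t)=\sum_{j\in\J}\big(w_j(t)-w_j\big),\qquad 2\psi''(t)=\sum_{j\in\J}w_j(t)\big(1-w_j(t)\big),\qquad|\psi'''|\le\psi''.$$
The $w_j$ are nondecreasing in $j$, so \eqref{wsum} gives
$$v=(1-w_{d+1})v+w_{d+1}v\le\sum_{j\in\J}w_j(1-w_j)\le2v.$$
Thus $\frac v2e^{-|t|}\le\psi''(t)\le ve^{|t|}$. Integrating twice from $\psi(0)=\psi'(0)=0$ yields
\begin{equation}\label{psib}
\frac v6\min(t^2,|t|)\le\psi(t)\le v(e^{|t|}-1-|t|)\le4v\sinh^2(t/2).
\end{equation}

We claim that the denominator of $\alpha$ is $\lesssim\ell$. For $v\ge1/2$, \eqref{psib} bounds it by $\sqrt{6\pi/v}+12/v\lesssim\ell$. Suppose $v<1/2$. By \eqref{wsum}, $e^{2\psi(t)}=\E e^{t(B_1-B_2)}$, where $B_1$ and $B_2$ are independent, and each is a sum of independent Bernoulli variables with total mean $v$. Each vanishes with probability at least $1-v\ge1/2$, and is positive with probability at least $1-e^{-v}\ge v/2$. Hence $e^{2\psi(t)}\ge\max(1,ve^{|t|}/4)$, and the denominator is at most $2\log(4/v)+4\lesssim\ell$.

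For the numerator, note that $1-w_j+w_je^{-\tau}=\lambda_j/\eta$. Therefore $\psi(-\tau)=\log\N$ and $w_j(-\tau)=M_j$. Separating the indices $j>d$ from the others, we get
$$-2\psi'(-\tau)=\sum_{j\in\J}w_j\Big(1-\frac\theta{\lambda_j}\Big)\le\nu+\kappa v=\nu+\frac\Delta\eta\le2\nu.$$
Together with \eqref{Mid} and $M_j\le w_j$, this also gives $\psi''(-\tau)\le\nu/\kappa$. If $z\ge1$, then $\nu\ge\kappa\nu\ge1/4$. So for $0\le s\le1/(4\nu)\le1$,
$$\psi(-\tau-s)\le\log\N+\nu s+\frac{e\nu}{2\kappa}s^2\le\log\N+1.$$
The numerator is therefore at least $1/(4e\N\nu)$.
\end{proof}

The last preliminary result lets us use random vectors in place of matrices. For $\Sigma\succeq0$, write $W_k(\Sigma)=\sup\{\G_k^*(A):AA^T=\Sigma\}$.

\begin{lemma}\label{concave}
The quantity $W_k(\Sigma)$ depends only on the nonzero eigenvalues of $\Sigma$. It is nondecreasing and concave in $\Sigma$. If $X$ is a random vector with $\E XX^T\preceq\Sigma$, then
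$$W_k(\Sigma)\ge\inf_{L_1,\dots,L_k}\E\min_i\dist(X,L_i)^2.$$
\end{lemma}

\begin{proof}
Projecting the centroids onto the range of $A$ does not increase the energy. With orthogonal invariance, this proves the first claim. Rescaling matrices shows that $W_k$ is positively homogeneous, and concatenating them shows that it is superadditive. Being nonnegative, it is then nondecreasing and concave.

Given $\epsilon>0$, let $X'$ be a conditional expectation of $X$ on a finite $\sigma$-algebra such that $\E\|X-X'\|_2^2\le\epsilon^2$. The matrix $B$ with columns $\mathbb P(X'=x)^{1/2}x$ satisfies $BB^T\preceq\E XX^T\preceq\Sigma$. For any family $\mathcal L$, the function $f=\min_{L\in\mathcal L}\dist(\cdot,L)$ is positively homogeneous and $1$-Lipschitz. Hence
$$\G(B,\mathcal L)^{1/2}=\big(\E f(X')^2\big)^{1/2}\ge\big(\E f(X)^2\big)^{1/2}-\epsilon.$$
Minimize over $\mathcal L$ and let $\epsilon\to0$.
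\end{proof}

\subsection{Error Bounds}

We begin with the upper bound. It is a random covering argument, in which Theorem \ref{law} supplies the same success probability for every column.

\begin{theorem}\label{upper}
\textsf{SeedCentroids} returns a family $\mathcal L$ with $|\mathcal L|\lesssim1+\K$ and $\E\,\G(A,\mathcal L)\le T-\Delta$.
\end{theorem}

\begin{proof}
First consider one centroid $L$ of an arbitrary level $\Delta$. In Theorem \ref{law}, the variable $t=\log u$ has density proportional to $e^{-\psi(t)}$, and $u(S+uI)^{-1}=\diag(w_j(t))$. Each $w_j(t)$ is increasing and equals $M_j$ at $t=-\tau$. So for every $x$, with probability at least $\alpha$,
$$\dist(x,L)^2\le a(x):=\sum_{j\in\J}M_jx_j^2+\sum_{j>d,\,j\notin\J}x_j^2.$$
By \eqref{wsum},
$$\sum_{x\in\Omega_A}a(x)=q\theta+\sum_{j>d,\,j\notin\J}\lambda_j=T-\Delta.$$
If a column has squared error $e(x)$ before $L$ is added, its expected squared error afterwards is at most $(1-\alpha)e(x)+\alpha a(x)$. Call $g=T-\E\,\G(A,\mathcal L)$ the \emph{gain} of a random family. Adding $s$ independent centroids of level $\Delta$ changes the gain from $g$ to $\tilde g$, where
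\begin{equation}\label{contract}
\Delta-\tilde g\le(1-\alpha)^s(\Delta-g).
\end{equation}
Now let $\Delta$ be the target. After Step 1 the gain is $0$.

Suppose $\Delta\le\Delta_*/2$. By \eqref{contract} at level $\Delta_*$, the final gain is at least $\Delta_*(1-e^{-2\Delta/\Delta_*})\ge\Delta$. By Lemma \ref{prob}, $|\mathcal L|\lesssim1+\K_*\Delta/\Delta_*$. Lemma \ref{levels}(a) and (d) give
$$\N_*\le e^{1/2}\N,\qquad \ell_*\le\ell,\qquad \frac{\nu_*}{\Delta_*}\le\frac1{\theta_*}\le\frac3{\lambda_{d+1}}\le\frac{3\nu}{\Delta}.$$
Thus $|\mathcal L|\lesssim1+\K$.

Suppose $\Delta>\Delta_*/2$. The map $\Delta\mapsto\Delta^-$ is continuous, sends $\Delta_*$ to $\Delta_*/2$, and tends to $T$ at $T$. Hence $\Delta_0$ exists. While $\Delta_i\ge\Delta_*$, the steps satisfy $\delta_i\ge1/(2\beta_0)$, so there is a last index $b$ with $\Delta_b\ge\Delta_*$.

Add the batches of centroids in the order $i=b,b-1,\dots,0$. We claim that the gain after batch $i$ is at least $\Delta_{i+1}=\Delta_i-\delta_i$. Since $9e^{-3}<1$, \eqref{contract} shows that it suffices to have $\Delta_i-g\le9\delta_i$ before that batch. For $i=b$ we have $z_{b+1}<1$, and so
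$$\Delta_b=\delta_b+\Delta_{b+1}=\delta_b+2\delta_{b+1}\le9\delta_b.$$
For $i<b$, the preceding batch gives $\Delta_i-g\le\delta_i+\delta_{i+1}\le5\delta_i$. This proves the claim, and the final gain is at least $\Delta_1=\Delta$. By Lemmas \ref{levels}(b) and \ref{prob},
\[|\mathcal L|\le1+\sum_{i=0}^b\frac4{\alpha_i}\lesssim1+\K_0\sum_{i\ge0}e^{-i/16}\lesssim1+\K.\qedhere\]
\end{proof}

For the lower bound we use a mixture of Gaussians in which the ratio of the two levels is random. The change of measure in Step 3 is standard in converse bounds for lossy compression; see, e.g., \cite{KV}. The random ratio is what produces the factors $\nu$ and $\ell$.

\begin{theorem}\label{lower}
There is an absolute constant $c_0$ such that, whenever $\K\ge8$,
$$W_k\ge T-\Delta-\delta\Big(\frac1{16}+\frac{c_0k}{\K}\Big)\qquad\text{for all }k\ge1.$$
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a spectrum in $[\theta,\eta]$.} Lower each $\lambda_j>\eta$ to $\eta$. Independently replace each $\lambda_j\le\theta$ by $\theta$ with probability $\lambda_j/\theta$, and by $0$ otherwise. By Lemma \ref{concave}, $W_k$ is at least its average over the resulting spectra. After the zeros are discarded, each such spectrum has $d+\bar q$ entries, all in $[\theta,\eta]$, and the average of $\bar q\theta$ is $T-\Delta$. It therefore suffices to prove the bound for each of them, with $\bar q\theta$ in place of $T-\Delta$.

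Fix one such spectrum and call it $(\lambda_j)$ again. Extend $w_j$ and $M_j$ to all indices by the same formulas. Both equal $0$ where $\lambda_j=\eta$, and both equal $1$ where $\lambda_j=\theta$. Then \eqref{Mid} still holds, $\nu$ and $\sum_jw_j(1-w_j)$ are unchanged, and
$$\sum_jw_j=\bar q,\qquad \N^2=\frac{\prod_j\lambda_j}{\eta^d\theta^{\bar q}},\qquad e^{2\psi(t)}=e^{-\bar qt}\prod_j(1-w_j+w_je^t).$$
Put $M=\diag(M_j)$, so that $0\preceq M\preceq I$.

\emph{Step 2: the data.} Let $h=\frac18\min(\ell,\tau)$. By \eqref{sinh}, $2\sinh(\ell/2)\le e^\ell-1=v^{-1/2}$. Convexity of $\sinh$ on $[0,\infty)$ and the first identity in \eqref{sinh} now give
\begin{equation}\label{hsmall}
4v\sinh^2(h/2)\le\frac{\min(1,z)}{64}=\frac{\beta\delta}{32}.
\end{equation}
Let $t$ be uniform on $[-h,h]$, and set
$$s=\tanh(t/2),\qquad\eta_t=(1+s)\eta,\qquad\theta_t=(1-s)\theta.$$
Then $\eta_t/\theta_t=e^{\tau+t}$. Given $t$, let $X$ be a centered Gaussian vector with covariance
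$$\Sigma_t=\big((I-M)/\eta_t+M/\theta_t\big)^{-1}.$$
By \eqref{Mid}, the entries of this diagonal matrix are
\begin{equation}\label{entries}
\frac{\lambda_j(1+s)}{1-w_j+w_je^t}=\frac{\lambda_j(1-s^2)}{1-s(1-2w_j)}.
\end{equation}
The mean of the values at $t$ and $-t$ is $\lambda_j/\big(1+4w_j(1-w_j)\sinh^2(t/2)\big)$. It follows that $\E XX^T\preceq\diag(\lambda_j)$. Using $M_j\lambda_j=\theta w_j$, Lemma \ref{prob}, \eqref{hsmall} and $\beta\theta\le1$, we also get
\begin{equation}\label{mean}
\E X^TMX\ge\bar q\theta-8\theta v\sinh^2(h/2)\ge\bar q\theta-\delta/16.
\end{equation}

\emph{Step 3: the effect of one centroid.} Let $L$ be any $d$-dimensional subspace, with orthogonal projector $P$, and let
$$D_L(x)=x^TMx-\dist(x,L)^2.$$
Put $\Gamma_t=\eta_tP+\theta_t(I-P)$ and $\beta_t=1/\theta_t-1/\eta_t$. Then $x^T(\Sigma_t^{-1}-\Gamma_t^{-1})x=\beta_tD_L(x)$. By \eqref{entries}, $\det\Sigma_t/\det\Gamma_t=\N^2e^{-2\psi(t)}$. The density of $N(0,\Sigma_t)$ with respect to $N(0,\Gamma_t)$ is therefore
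$$\N^{-1}e^{\psi(t)}e^{-\beta_tD_L(x)/2}.$$
For $|t|\le h$ we have $\psi(t)\le1/64$, by Lemma \ref{prob} and \eqref{hsmall}. We also have $\theta_t\le2\theta$ and $\beta_t\theta_t\ge1-e^{-\tau/2}\ge\kappa/2$.

Let $\xi$ be a standard Gaussian vector. Expanding the quadratic form gives
$$D_L(\Gamma_t^{1/2}\xi)=\theta_tf(t),\qquad f(t)=ae^t+be^{t/2}-Y,$$
where
$$a=e^\tau\xi^TPMP\xi,\qquad b=2e^{\tau/2}\xi^TPM(I-P)\xi,\qquad Y=\xi^T(I-P)(I-M)(I-P)\xi.$$
Here $a,Y\ge0$, and $2f'=f+Y+ae^t\ge f+Y$. So $\{f>0\}$ is an interval on which $f$ increases, and we may use $f$ as the variable of integration there. This yields
\begin{align*}
\E D_L(X)_+&\le\frac{e^{1/64}\theta}{h\N}\,\E\int_{-h}^hf(t)_+\,e^{-\kappa f(t)/4}\,dt\\
&\le\frac{e^{1/64}\theta}{h\N}\,\E\int_0^\infty\frac{2ye^{-\kappa y/4}}{y+Y}\,dy
\le\frac{9}{\beta h\N}\,\E\min\Big(1,\frac4{\kappa Y}\Big).
\end{align*}

By \eqref{Mid}, $\kappa Y=\xi^TB\xi$ with $B=(I-P)\diag(1-\theta/\lambda_j)(I-P)$. We have $0\preceq B\preceq I$. By Ky Fan's principle, $\tr B$ is at least the sum of the $\bar q$ smallest numbers $1-\theta/\lambda_j$, which is $\nu$. The variable $\kappa Y$ has mean $\tr B$ and variance at most $2\tr B$. Chebyshev's inequality gives $\mathbb P(\kappa Y\le\frac12\tr B)\le8/\nu$, so the last expectation above is at most $\min(1,16/\nu)$. Thus
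\begin{equation}\label{one}
\E D_L(X)_+\le\frac{144\,\delta}{Q},\qquad Q=\beta\delta\,h\,\N\max(1,\nu).
\end{equation}

\emph{Step 4: summing over the centroids.} If $z\ge1$, Lemma \ref{levels}(c) gives $h=\ell/8$, so $Q\ge\K/16$. If $z\le1$, Lemma \ref{levels}(d) gives $Q\ge z\tau/32\ge(\K-4)/128$. Since $\K\ge8$, we have $Q\ge\K/256$ in both cases.

Enlarging centroids cannot increase the energy, so we may assume that $L_1,\dots,L_k$ have dimension $d$. Pointwise,
$$\min_i\dist(X,L_i)^2\ge X^TMX-\sum_{i=1}^kD_{L_i}(X)_+.$$
Take expectations and apply \eqref{mean}, \eqref{one} and Lemma \ref{concave}. The theorem follows with $c_0=144\cdot256$.
\end{proof}

Together, Theorems \ref{upper} and \ref{lower} solve the problem of Section 2.

\begin{theorem}\label{main}
For all $\sigma_1\ge\dots\ge\sigma_\rho>0$, all $1\le d<\rho$ and all $0<\Delta<T$,
$$k^*(\Delta)\asymp1+\N\,\nu\,\log\Big(1+\sqrt{\frac{\eta-\theta}{\Delta}}\Big),$$
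with absolute implied constants.
\end{theorem}

\begin{proof}
The size of the family in Theorem \ref{upper} depends only on the spectrum, $d$ and $\Delta$. For each $A$, some realization has energy at most $T-\Delta$. This proves the upper bound.

The lower bound is trivial if $\K\le88$. Otherwise $\K^-\ge\K/11\ge8$, and we apply Theorem \ref{lower} at $\Delta^-$ with $k=k^*(\Delta)$. Since $\delta^-\le4\delta$,
$$T-\Delta\ge W_k\ge T-\Delta+\delta-4\delta\Big(\frac1{16}+\frac{11c_0k}{\K}\Big).$$
Hence $k\ge3\K/(176c_0)$.
\end{proof}

\noindent\textbf{Remark:} Lloyd iterations do not increase the energy. So \textsf{CVOD}, started from the Voronoi sets of \textsf{SeedCentroids}, terminates with expected energy at most $T-\Delta$. The following examples show the size of $k^*$ in three regimes.

\begin{enumerate}
\item \emph{Equal singular values.} Let $\rho=2d$, $\sigma_j=1$ and $\Delta=yd$. Then $\theta=1-y$ and $\eta=1+y$. Uniformly in $d$ and $0<y<1$,
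$$k^*\asymp1+y\sqrt d\,(1-y^2)^{-d/2}.$$

\item \emph{Polynomial decay.} Let $\sigma_j=1/j$ and $\Delta=y^2T$ with $0<y<1$ fixed. Let $d\to\infty$ and $\rho/d\to\infty$. Riemann sums give $dT\to1$, $d^2\theta\to(1-y)^2$ and $d^2\eta\to(1+y)^2$. The factor $\nu\ell$ has order $\sqrt d$, so Lemma \ref{levels}(a) gives
$$\frac{\log k^*}{d}\to\int_0^y\Big(\frac{s}{(1-s)^2}-\frac{s}{(1+s)^2}\Big)ds=\frac{2y}{1-y^2}-\log\frac{1+y}{1-y}.$$
Halving the squared SVD error thus takes $e^{(1.065\ldots+o(1))d}$ Voronoi sets. Reverse water-filling on the trailing eigenvalues corresponds to keeping only the first term of the integrand. For small $y$ it gives about $y^2/2$, whereas the true exponent is about $4y^3/3$.

\item \emph{A spectral gap.} Let $\rho=d+1$ and $T-\Delta=\epsilon^2T$ with $0<\epsilon\le1/2$. Since $\Delta\le\lambda_d$, the first product in $\N$ lies in $[e^{-1/2},1]$, and $\eta-\theta\asymp\lambda_d$. Hence
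$$k^*\asymp\frac1\epsilon\log\Big(1+\frac{\sigma_d}{\sigma_{d+1}}\Big).$$
In particular, $k^*$ cannot be bounded in terms of the target and the trailing singular values alone.
\end{enumerate}

Extending the analysis to \textsf{VQPCA} was proposed in \cite{EO}. For the worst-case energy, the extension leaves the answer unchanged.

\begin{theorem}\label{affine}
The value of $W_k$ is unchanged if the centroids may be affine subspaces of dimension at most $d$. This remains true if the columns are required to sum to zero.
\end{theorem}

\begin{proof}
Neither change can increase $W_k$. For the converse, take $A$ with $n$ columns of norm at most $R$, and integers $b\ge2$ and $s>k$. Let $B$ have the columns $\pm b^{-i}x/\sqrt{2s}$, each repeated $b^{2i}$ times, for $x\in\Omega_A$ and $1\le i\le s$. Then $BB^T=AA^T$, and the columns of $B$ sum to zero.

Consider affine centroids $y_l+L_l$ with $y_l\perp L_l$, for $1\le l\le k$. The columns of $B$ with index $i$ and a fixed sign contribute
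$$\frac1{2s}\sum_{x\in\Omega_A}\min_l\dist\big(x,\pm\sqrt{2s}\,b^iy_l+L_l\big)^2$$
to the energy. For each $l$, the norm of the offset $\sqrt{2s}\,b^iy_l$ lies in $(2R/b,2R]$ for at most one $i$. If the norm exceeds $2R$, the distance above is at least $R\ge\dist(x,L_l)$. If the norm is at most $2R/b$, the squared distance is at least $\dist(x,L_l)^2-4R^2/b$. The energy of $B$ is therefore at least
$$\Big(1-\frac ks\Big)\Big(\G_k^*(A)-\frac{4nR^2}{b}\Big).$$
Let $b,s\to\infty$ and take the supremum over $A$.
\end{proof}

\section{Conclusion}

We have determined, up to an absolute constant factor, how many Voronoi sets \textsf{CVOD} or \textsf{VQPCA} needs in order to guarantee a given energy from the singular values alone. Random centroids that depend only on $AA^T$ attain this number. The result also marks the limit of any CSSP bound that passes from the error to the energy and then to the spectrum, as in \cite{EO}. In the second example above, with $k=e^{o(d)}$ and $r=kd$, the worst-case energy is at least $(1-o(1))k\|A-A_r\|_F^2$. The CSSP error itself may be much smaller than the energy, since each column is then approximated using the selections from all Voronoi sets.

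Several questions remain. We have treated equal centroid dimensions, and a formula for a general multi-index $(d_1,\dots,d_k)$ would be of interest. Our hard matrices may have very many columns, so bounds that also use $n$ could be smaller. Finally, we have not optimized the constants or studied the cost of sampling $L_p(S)$.

\end{document}
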